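# Failures Are Local: Size-Independent Localization for Most Lines of Any Uniformly Monotone Flow Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a power line trips or a road closes, how much of the network notices? Localized change detectors assume that only a small connected region does. We prove this for most lines of every network. The flow laws may be nonlinear and unknown, provided that they are uniformly monotone with a parameter $\gamma\in(0,1]$ and that supplies and demands stay fixed.

There are three contributions. **1) Regions:** for every $\eta\in(0,1)$ and $K\ge1$, we assign a connected region of at most $K$ lines to all but an $O(K^{\eta-1})$ fraction of the lines, using only nominal conductances. **2) Guarantees:** if such a line fails, the squared change outside its region is at most $(15/\gamma)K^{-c\gamma}$ times the squared change on the line itself. Here $c>0$ depends only on $\eta$, and the bound holds for all such laws and all loads simultaneously. **3) Tightness:** the exponent cannot exceed $2\gamma$, and a fraction of order $1/K$ of the lines must be excepted.

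**KEYWORDS:** Localized Change Detection, Nonlinear Flow Networks, Transfer Currents, Weighted Inequalities

## 1 INTRODUCTION

Why should a failure show up in a small connected set of sensors? ChangeDAR, the detector of Hooi et al. [8], searches for such a set, on the grounds that displaced current or traffic moves to nearby lines. Its guarantees concern the search. Whether a suitable set exists is left as a modelling assumption.

Two things make this assumption hard to justify. First, the topology is **arbitrary**: an infrastructure network need not resemble a lattice or an expander. Second, the flows are **nonlinear**, so the incremental conductance of each line depends on the load and on which line failed. A theorem about the average line of one linear network does not cover this, because each failure sees a different linear network. The unfavourable lines could then change with the load until every line is included.

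**Informal Problem 1 (Load-Independent Localization).**

- ***Given*** *a graph with nominal conductances and a budget $K$,*
- ***Find*** *for almost every line a connected region of $K$ lines that contains nearly all the effect of its failure, whatever the loads and the exact flow laws.*

We show that such regions exist when the laws are $\gamma$-monotone and the injections are unchanged (Definition 2). Our contributions are:

1. **Regions:** In every network, all but an $O(K^{\eta-1})$ fraction of the lines are *regular*. A regular line has a weight that is polynomially small outside its region, and in whose norm the transfer current matrix is bounded by a constant (Theorem 5.1).
2. **Guarantees:** The failure of a regular line leaks at most $(15/\gamma)K^{-c\gamma}$ out of its region, relative to the squared change on that line. Any number of failures outside the region are attenuated by the same factor at the line (Theorem 6.1). No constant depends on the size, degrees or conductances of the network.
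3. **Tightness:** With one fixed piecewise linear law, every line of a network can leak $\Omega(K^{-2\gamma})$ under a suitable load (Theorem 7.1). An exceptional fraction $\Omega(1/K)$ is unavoidable (Theorem 7.2).

Thus the universal localization exponent of $\gamma$-monotone networks is $\Theta(\gamma)$.

## 2 RELATED WORK

**Failure Localization in Flow Networks.** Guo et al. [6] show in the linear DC model that a non-cut outage affects only the blocks containing the failed lines. They observe similar behaviour in AC simulations and ask for a better understanding of it. Decay on lattices and sample grids is studied in [9, 17]. Rebeschini and Tatikonda [14] prove decay of perturbations for convex flow problems, at a rate governed by a spectral gap.

**Localization of Electrical Flows.** The closest results for arbitrary graphs are linear. Schild, Rao and Srivastava [15] prove that the entrywise absolute value of the transfer current matrix has norm $O(\log^2 n)$ on $n$ nodes. Gurel-Gurevich, Nachmias and Sachdeva [7] improve this to the optimal order $\log n$. These bounds control an average over lines for one fixed choice of conductances. Here the laws are chosen after the line and its region.

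**Elliptic Regularity.** In Euclidean space, power decay under rough coefficients follows from the perturbation argument of Bojarski [2] and Meyers [12], or from Widman's hole-filling [18]. Sharp planar exponents appear in [13]. Regularity theory on graphs usually assumes volume doubling and a Poincaré inequality [3]. We assume neither.

We borrow several classical tools. Lemma 1 is a form of hole-filling, and Lemma 7 is Bojarski's argument. We use Maz'ya's capacitary method [11] and the Hardy inequality of a supersolution [4]. Lemma 5 adapts the passage from small-set expansion to heat kernel and eigenvalue bounds [1, 5]. The extremal choice in Lemma 2 is in the spirit of sublinear expanders [10]. What is new is the construction of a logarithmic number of nested cutoffs around most lines of any graph.

**Table 1: Comparison of localization guarantees.**

| | Blocks [6] | Spectral gap [14] | Transfer currents [7, 15] | This paper |
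|---|---|---|---|---|
| No geometric hypothesis | | | ✓ | ✓ |
| Nonlinear laws analysed | | ✓ | | ✓ |
| Independent of network size | ✓ | ✓ | | ✓ |
| No exceptional lines | ✓ | ✓ | | |

## 3 BACKGROUND

A *network* is a finite connected loopless multigraph $(V,E)$ with $m$ edges, called *lines*. Line $f$ has ends $f^-,f^+$ and nominal conductance $c_f>0$.

### 3.1 Transfer Currents and Weights

The *transfer current matrix* $\Pi$ is the orthogonal projection of $\mathbb R^E$ onto the space of vectors $\big(\sqrt{c_f}\,(v(f^-)-v(f^+))\big)_f$ with $v\in\mathbb R^V$. Its kernel consists of the vectors $(J_f/\sqrt{c_f})_f$ with $J$ a circulation. For $w:E\to(0,\infty)$, put $\|\xi\|_w^2=\sum_f w(f)|\xi_f|^2$.

**Definition 1 (Admissible Weight).** *A weight $w$ is $C$-admissible if $\|\Pi\xi\|_w\le C\|\xi\|_w$ for all $\xi$.*

Sums of $C$-admissible weights are $C$-admissible. Since $\Pi$ is symmetric, so are their reciprocals.

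We use Stein–Weiss interpolation [16]: a matrix with norm at most $1$ on $\ell^2$ and at most $M$ on $\ell^2(w)$ has norm at most $M^\theta$ on $\ell^2(w^\theta)$, for $0\le\theta\le1$.

### 3.2 The Cable System

Replace each line $f$ by an interval of length $1/c_f$, and call the resulting space $X$. Let $H$ consist of the continuous functions on $X$ that are absolutely continuous on each line and have finite energy $D(u)=\int u'^2$.

For open $\Omega\subseteq X$, let $H_0(\Omega)$ consist of the $u\in H$ that vanish off $\Omega$. Their derivatives vanish almost everywhere off $\Omega$. Let $\operatorname{vol}\Omega$ be the number of lines that meet $\Omega$.

Let $P$ be the orthogonal projection of $L^2(X)$ onto $\{u':u\in H\}$. Its kernel consists of the circulations, which are constant on each line. The map sending $\xi\in\mathbb R^E$ to the function equal to $\sqrt{c_f}\,\xi_f$ on line $f$ is therefore an isometry that carries $\Pi$ to $P$.

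We write $u(e)$ for the value of $u$ at the **midpoint** of line $e$, and $[u]=\min(\max(u,0),1)$.

## 4 PROBLEM

Consider two steady states with the same injections at the nodes, one before and one after an event. On line $f$, let $x_f$ be $\sqrt{c_f}$ times the change in potential drop. Let $y_f$ be the change in flow divided by $\sqrt{c_f}$. Conservation of flow gives $\Pi y=0$.

**Definition 2 (Monotone Change).** *Let $\gamma\in(0,1]$ and $F\subseteq E$. A $\gamma$-monotone change with failure set $F$ is a pair $x,y:E\to\mathbb R^q$, for any $q\ge 1$, such that $\Pi x=x$ and $\Pi y=0$ in each coordinate, and*
$$2\langle x_f,y_f\rangle\ \ge\ \gamma\,(|x_f|^2+|y_f|^2)\qquad\text{for all } f\notin F. \tag{1}$$

Nothing is assumed on $F$, whose lines may be cut or damaged in any way. Condition (1) covers the following models.

- **Nonlinear conductors.** The flow on $f$ is a function of its drop, with all slopes in $[c_f/s,\ sc_f]$. Then $\gamma=2s/(1+s^2)$.
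- **Lossless AC power flow with fixed voltage magnitudes.** The flow is $B_f$ times the sine of the angle difference. If surviving lines have angle differences of magnitude at most $\Delta<\pi/2$ in both states, take $c_f=B_f\sqrt{\cos\Delta}$ and $s=1/\sqrt{\cos\Delta}$.
- **Traffic equilibrium with one destination.** The potential is the travel time to the destination, and the latency slopes lie within a factor $s$ of $1/c_f$. Here $E$ is the set of roads in use, which must stay the same apart from closures in $F$.

We measure the change on a set $S$ of lines by
$$\mathcal E(S)=\sum_{f\in S}\big(|x_f|^2+|y_f|^2\big).$$
For sensors in these units, $\mathcal E(S)$ is proportional to the noiseless data term in the bitsave score of [8], under its constant-mean model.

**Problem 1 (Load-Independent Localization).**

- ***Given*** *a network and $K\ge1$,*
- ***Find*** *for most lines $e$ a connected set $S_e\ni e$ of at most $K$ lines, such that $\mathcal E(E\setminus S_e)$ is small relative to $\mathcal E(\{e\})$ for every $\gamma$-monotone change with failure set $\{e\}$.*

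Note that $\mathcal E(\{e\})$ includes the jump in potential across the failed line, as well as the lost flow. The jump can dominate when $e$ has no detour of comparable resistance.

## 5 BUILDING THE REGIONS

This section involves only the nominal conductances. Fix integers $j,N\ge1$, put
$$W=2^{6jN},\qquad \delta=\frac1{6j},$$
and assume $W<m$. Let $A\ge1$ be a constant, depending only on $j$, that is large enough for (4) and (9) below.

### 5.1 Objective

We look for nested sets such that every function can be cut off cheaply between each set and the next.

**Definition 3 (Chain).** *A chain at line $e$ is a sequence of open sets $\Omega_0\subseteq\dots\subseteq\Omega_N$ such that:*

- *$\Omega_0$ contains the open middle half of $e$, and $\operatorname{vol}\Omega_N\le W$;*
- *for each $k<N$ and $z\in H$, there is $\tilde z\in H_0(\Omega_{k+1})$ with*
$$D(\tilde z)\le A^2D(z),\qquad \int_{\Omega_k}(z'-\tilde z')^2\le 4^{-N}D(z). \tag{2}$$

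Put $\rho=2A/\sqrt{4A^2+1}$, so that $\frac12<\rho<1$.

**Lemma 1.** *If $e$ has a chain, there are a connected set $S_e\ni e$ of at most $W$ lines and an $8/(1-\sqrt\rho)$-admissible weight $w$, with $w(e)\ge1$ and $w=2\rho^{N+1}$ off $S_e$.*

*Proof.* Intersect every $\Omega_k$ with the component of $\Omega_N$ that contains the midpoint of $e$. Setting $\tilde z$ to zero off this component preserves (2). So we may assume that $\Omega_N$ is connected, and we let $S_e$ be the set of lines meeting it.

Let $P_k$ be the orthogonal projection onto the closed subspace $\{u':u\in H_0(\Omega_k)\}$. Take a unit vector $\xi\in L^2(X)$ that vanishes off $\Omega_i$, and put $h_k=(P-P_k)\xi$ for $i\le k\le N$. The subspaces are nested, so
$$\|h_k-h_{k+1}\|^2=\|h_k\|^2-\|h_{k+1}\|^2.$$

Write $h_{k+1}=z'$ and take $\tilde z$ from (2). We have $h_{k+1}\perp\tilde z'$, and $z'-\tilde z'$ lies in the range of $P$. Hence
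$$\|h_{k+1}\|^2=\langle h_k,z'\rangle=\langle h_k-h_{k+1},\tilde z'\rangle+\langle \xi-P_k\xi,\ z'-\tilde z'\rangle .$$
The function $\xi-P_k\xi$ vanishes off $\Omega_k$ and has norm at most $1$. By (2),
$$\|h_{k+1}\|\le A\|h_k-h_{k+1}\|+2^{-N}.$$
So either $\|h_{k+1}\|\le2^{1-N}$, or $\|h_{k+1}\|\le2A\|h_k-h_{k+1}\|$. The second case means $\|h_{k+1}\|\le\rho\|h_k\|$. It follows that $\|h_k\|\le2\rho^{k-i}$.

Partition $X$ into shells: $Y_0=\Omega_0$, $Y_k=\Omega_k\setminus\Omega_{k-1}$ for $1\le k\le N$, and $Y_{N+1}=X\setminus\Omega_N$. For $k>i$ we have $P\xi=h_{k-1}$ on $Y_k$. Together with the symmetry of $P$, this gives
$$\|1_{Y_k}P1_{Y_i}\|\le4\rho^{|k-i|}\qquad\text{for all } i,k.$$

Let $\omega=2\rho^k$ on $Y_k$. The blocks of $\omega^{1/2}P\omega^{-1/2}$ have norms at most $4\rho^{|k-i|/2}$. By Schur's test, $P$ has norm at most $8/(1-\sqrt\rho)$ on $L^2(\omega)$.

Let $w(f)$ be the average of $\omega$ over line $f$. The map of Section 3.2 embeds $\ell^2(w)$ isometrically in $L^2(\omega)$, so $w$ is admissible. Finally, $\omega=2$ on half of $e$, so $w(e)\ge1$. □

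### 5.2 Approach

There are two cases. If a small set is weakly connected to the outside, we shrink it $N$ times and find a chain inside it. The lines that remain satisfy an expansion inequality, and for most of them the level sets of a Green function form a chain.

**Shrinking a Weakly Connected Set.** Let $\Omega\ne X$ be open, and let $U$ be a nonempty set of lines with midpoints in $\Omega$. Define $c(U)=\sum_{e\in U}c_e$ and
$$\operatorname{cap}(U,\Omega)=\min\{D(u):u\in H_0(\Omega),\ u(e)\ge1\text{ for all } e\in U\},$$
$$\operatorname{score}(U,\Omega)=\frac{c(U)}{|U|^\delta\operatorname{cap}(U,\Omega)} .$$
The capacity is positive, and its minimizer takes values in $[0,1]$. Call $U$ *extremal* in $\Omega$ if no nonempty subset of $U$ has a larger score. Passing to an extremal subset costs no score, and it supplies a Poincaré inequality.

**Lemma 2.** *Let $U$ be extremal in $\Omega$, and put $\tau=c(U)/\operatorname{cap}(U,\Omega)$. Suppose that $z\in H$ is positive on at most $|U|/2$ midpoints of $U$, and negative on at most $|U|/2$. Then, for a constant $C_\delta$ depending only on $\delta$,*
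$$\sum_{e\in U}c_e\,z(e)^2\le C_\delta\,\tau D(z).$$

*Proof.* By extremality, every $U'\subseteq U$ satisfies
$$\tau\operatorname{cap}(U',\Omega)\ge c(U'),\qquad \tau\operatorname{cap}(U',\Omega)\ge2^\delta c(U')\ \text{ if } |U'|\le|U|/2. \tag{3}$$
Here the empty set has capacity zero.

Let $\chi$ attain $\operatorname{cap}(U,\Omega)$, and put $\mu(r)=c(\{e\in U:z(e)>r\})$. For $0<a<b$, set $\vartheta=\frac\pi2\big[\frac{z-a}{b-a}\big]$. Then $\chi\sin\vartheta$ is feasible for $\{e\in U:z(e)>b\}$, and $\chi\cos\vartheta$ is feasible for $\{e\in U:z(e)\le a\}$. Their energies sum to $D(\chi)+\int\chi^2\vartheta'^2$. Apply (3) to both sets and cancel $\tau D(\chi)=c(U)$:
$$2^\delta\mu(b)\le\mu(a)+\frac{3\tau}{(b-a)^2}\int_{\{a<z<b\}}z'^2 .$$

Let $\sigma=2^{\delta/4}$ and $\Sigma=\sum_{i\in\mathbb Z}\sigma^{2i}\mu(\sigma^i)$, which is finite. Take $(a,b)=(\sigma^{i-1},\sigma^i)$, multiply by $\sigma^{2i}$, and sum over $i$:
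$$(2^\delta-2^{\delta/2})\,\Sigma\le3\tau(1-1/\sigma)^{-2}D(z_+).$$
Also $\sum_{e\in U}c_ez_+(e)^2\le\sigma^2\Sigma$. Adding the same estimate for $-z$ proves the lemma. □

**Lemma 3.** *For every pair $(U,\Omega)$ as above, there is a pair $(U',\Omega')$ with $U'\subseteq U$, $\Omega'\subseteq\Omega$ and*
$$\operatorname{score}(U',\Omega')\ge\operatorname{score}(U,\Omega)/32,$$
*such that every $z\in H$ has a $\tilde z\in H_0(\Omega)$ with $D(\tilde z)\le A^2D(z)$ and $\tilde z'=z'$ on $\Omega'$.*

*Proof.* We may assume that $U$ is extremal. With $\tau$ as in Lemma 2, let $\psi$ minimize
$$D(u)+\frac8\tau\sum_{e\in U}c_e(1-u(e))^2\qquad\text{over } u\in H_0(\Omega).$$
Truncation shows that $0\le\psi\le1$. The minimum is at most $\operatorname{cap}(U,\Omega)=c(U)/\tau$. Define
$$U'=\{e\in U:\psi(e)\ge\tfrac12\},\qquad \Omega'=\{\psi>\tfrac14\}.$$
Since $\sum_{e\in U}c_e(1-\psi(e))^2\le c(U)/8$, we have $c(U')\ge c(U)/2$. The function $(4\psi-1)_+$ shows that $\operatorname{cap}(U',\Omega')\le16\operatorname{cap}(U,\Omega)$. This proves the bound on the score.

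Given $z$, subtract a median of its values on $U$, so that Lemma 2 applies. Test the Euler–Lagrange equation of $\psi$ against $\psi z^2\in H_0(\Omega)$:
$$\int\psi'^2z^2+2\int\psi\psi'zz'=\frac8\tau\sum_{e\in U}c_e(1-\psi(e))\psi(e)z(e)^2\le8C_\delta D(z).$$
As $2|\psi\psi'zz'|\le\frac12\psi'^2z^2+2z'^2$, we get $\int\psi'^2z^2\le(16C_\delta+4)D(z)$. The function $\tilde z=[4\psi]z$ equals $z$ on $\Omega'$, and
$$D(\tilde z)\le\big(2+32(16C_\delta+4)\big)D(z)\le A^2D(z). \tag{4}$$
□

Let $Z$ be the set of lines that have **no** chain. We want to show that $Z$ is small, and may assume it is nonempty. Put $t=64^N$, so that $t^j=W$.

**Lemma 4.** *If $u\in H$ is nonnegative and $\operatorname{vol}\{u>0\}\le W$, then $\sum_{e\in Z}c_eu(e)^2\le16\,tD(u)$.*

*Proof.* Let $\Omega=\{u>0\}$, which is not $X$ because $W<m$. We claim that $c(U)\le t\operatorname{cap}(U,\Omega)$ for every $U\subseteq Z$ with midpoints in $\Omega$.

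Suppose not. Since $|U|^\delta\le W^\delta=2^N$, the score of $(U,\Omega)$ exceeds $32^N$. Applying Lemma 3 $N$ times gives sets $\Omega=\Omega_N\supseteq\dots\supseteq\Omega_0$ that satisfy (2). It also gives a nonempty $U_0\subseteq U$ of score at least $1$ in $\Omega_0$, so $\operatorname{cap}(U_0,\Omega_0)\le c(U_0)$.

If the middle half of $e\in U_0$ is not contained in $\Omega_0$, the capacity minimizer falls from $1$ to $0$ within length $1/(4c_e)$. It then has energy at least $4c_e$ on $e$. This cannot happen for every $e\in U_0$. So some $e\in U_0\subseteq Z$ has a chain, a contradiction.

Apply the claim to $U^{(k)}=\{e\in Z:u(e)\ge2^k\}$, with the feasible function $[2^{1-k}u-1]$:
$$\sum_{e\in Z}c_eu(e)^2\le\sum_{k\in\mathbb Z}4^{k+1}c(U^{(k)})\le16t\sum_{k\in\mathbb Z}\int_{\{2^{k-1}<u<2^k\}}u'^2\le16tD(u).\qquad\square$$

**Green Functions for the Remaining Lines.** Put $T=32t^2$, $\lambda_e=c_e/T$ and $\langle u,v\rangle_\lambda=\sum_{e\in Z}\lambda_eu(e)v(e)$. For a function $g$ given on the midpoints of $Z$, let $Qg\in H$ be the unique solution of
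$$\int(Qg)'\varphi'+\langle Qg,\varphi\rangle_\lambda=\langle g,\varphi\rangle_\lambda\qquad\text{for all }\varphi\in H. \tag{5}$$

The function $Qg$ is linear on each half of each line. Its values at nodes and midpoints are $(L+\Lambda)^{-1}\Lambda g$. Here $L$ is the Laplacian of the network subdivided at its midpoints, and $\Lambda$ is diagonal with entries $\lambda_e$ on $Z$ and $0$ elsewhere. Thus $Q1=1$, and $Q1_e>0$ everywhere for $e\in Z$, by the maximum principle.

As an operator on $\mathbb R^Z$, $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\lambda$. Its eigenvalues lie in $(0,1]$, and the eigenvalue $1$ is simple. Traces and matrix entries below refer to this operator.

For $g\ge0$, let $\operatorname{mass}(g)$ be the sum, over all lines, of the maximum of $g$ on that line. Then $\operatorname{vol}\{g>r\}\le\operatorname{mass}(g)/r$. For $i\ge1$, the functions $Q^i1_e$, $e\in Z$, sum to $1$. Each attains its maximum on a line at an end or at the midpoint. Therefore
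$$\sum_{e\in Z}\operatorname{mass}(Q^i1_e)\le3m. \tag{6}$$

**Lemma 5.** $\operatorname{tr}Q^{2j}\le13m/W$.

*Proof.* Let $g=Q^i1_e$ with $i\ge 1$, and put $r=\operatorname{mass}(g)/W$ and $u=(g-r)_+$. Lemma 4 gives $\|u\|_\lambda^2\le D(g)/(2t)$. Since $g^2\le2u^2+2rg$,
$$\|g\|_\lambda^2\le D(g)/t+2r\langle g,1\rangle_\lambda .$$
Self-adjointness gives $\|g\|_\lambda^2=\lambda_eQ^{2i}(e,e)$ and $\langle g,1\rangle_\lambda=\lambda_e$. Equation (5) gives $D(g)\le\lambda_eQ^{2i-1}(e,e)$. Divide by $\lambda_e$, sum over $e$, and use (6):
$$\operatorname{tr}Q^{2i}\le t^{-1}\operatorname{tr}Q^{2i-1}+6m/W\le t^{-1}\operatorname{tr}Q^{2i-2}+6m/W.$$
Iterating from $\operatorname{tr}Q^0\le m$ gives $\operatorname{tr}Q^{2j}\le m/t^j+12m/W$. □

**Lemma 6.** $|Z|\le5120\cdot2^{15N}\,m/W$.

*Proof.* We split each function into a part that can be cut off and a part that is negligible near most lines.

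*Splitting.* Take $\lambda$-orthonormal eigenfunctions $\psi_i\in H$ with $Q\psi_i=q_i\psi_i$, where $\psi_0$ is constant. Put $\nu_i=1/q_i-1$. By (5), $\int\psi_i'\varphi'=\nu_i\langle\psi_i,\varphi\rangle_\lambda$.

Write $z\in H$ as $\sum_ia_i\psi_i+z_*$, where $z_*$ vanishes on the midpoints of $Z$. Then $D(z)=\sum_i\nu_ia_i^2+D(z_*)$. Let $h=z-Q^jz$. Since $(1-q_i^j)^2\le\min(1,j\nu_i)$,
$$D(h)\le D(z),\qquad\|h\|_\lambda^2\le jD(z). \tag{7}$$
By Cauchy–Schwarz,
$$\big((Q^jz)'\big)^2\le D(z)\,d,\qquad\text{where } d=\sum_{i\ge1}q_i^{2j}\psi_i'^2/\nu_i . \tag{8}$$
The function $d$ does not depend on $z$, and $\int d\le13m/W$ by Lemma 5.

*Level sets.* For $e\in Z$, let $p_e=Q1_e/Q(e,e)$. In (5), take $g=1_e$, and let $\varphi$ be the tent function on $e$ with value $1$ at the midpoint. This gives $(4c_e+\lambda_e)Q(e,e)\ge\lambda_e$, so $p_e\le5T\,Q1_e$.

Define $\Omega_k^e=\{p_e>2^{-k-1}\}$ for $0\le k\le N$. The function $p_e$ is positive, equals $1$ at the midpoint of $e$, and is linear on each half of $e$. So $\Omega_0^e$ contains the middle half of $e$. By (6) and $\sum_ep_e\le5T$,
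$$\sum_{e\in Z}\operatorname{vol}\Omega_N^e\le30\cdot2^NTm,\qquad\sum_{e\in Z}\int_{\Omega_N^e}d\le130\cdot2^NTm/W .$$
By Markov's inequality, all but $160\cdot8^NTm/W=5120\cdot2^{15N}m/W$ of the lines $e\in Z$ satisfy
$$\operatorname{vol}\Omega_N^e\le W\qquad\text{and}\qquad\int_{\Omega_N^e}d\le4^{-N}.$$
It remains to show that such a line would have a chain, contrary to the definition of $Z$.

*Cutoffs.* Write $p=p_e$, and test (5) against $h^2/p\ge0$:
$$\int h^2p'^2/p^2\le2\int hh'p'/p+\|h\|_\lambda^2 .$$
With (7), this gives the Hardy inequality
$$\int h^2p'^2/p^2\le4D(h)+2\|h\|_\lambda^2\le(4+2j)D(z).$$
The function $\chi=[2^{k+2}p-1]$ equals $1$ on $\Omega_k^e$, vanishes off $\Omega_{k+1}^e$, and satisfies $|\chi'|\le2|p'|/p$. So $\tilde z=\chi h$ lies in $H_0(\Omega^e_{k+1})$, and
$$D(\tilde z)\le(34+16j)D(z)\le A^2D(z). \tag{9}$$
On $\Omega_k^e$ we have $z-\tilde z=Q^jz$. By (8), its energy there is at most $4^{-N}D(z)$. Thus (2) holds, and $e$ has a chain. □

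### 5.3 Theoretical Results

**Definition 4 (Regular Line).** *Given constants $\alpha$ and $C$, a line $e$ is $K$-regular if there are a connected set $S_e\ni e$ of at most $K$ lines and a $C$-admissible weight $w_e$ with*
$$w_e(e)\ge1,\qquad w_e\le CK^{-\alpha}\ \text{ off } S_e .$$

**Theorem 5.1.** *For every $\eta\in(0,1)$ there are $\alpha>0$ and $C\ge1$, depending only on $\eta$, such that in every network and for every $K\ge1$, all but at most $CmK^{\eta-1}$ lines are $K$-regular.*

*Proof.* Choose $j$ with $15/(6j)\le\eta$. This fixes $A$ and $\rho$. Put
$$\alpha=\frac{\log_2(1/\rho)}{6j},\qquad N=\Big\lfloor\frac{\log_2K}{6j}\Big\rfloor .$$
If $m\le K$, take $S_e=E$ and $w_e\equiv1$. If $N=0$, then $K<2^{6j}$, and $S_e=\{e\}$ with $w_e\equiv1$ works for $C\ge2$.

Otherwise $2^{-6j}K<W\le K<m$. By Lemma 6, all but $5120\,mW^{\eta-1}\le5120\cdot2^{6j}mK^{\eta-1}$ lines have chains. Apply Lemma 1 to each of them, noting that $2\rho^{N+1}\le2K^{-\alpha}$. □

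## 6 LOCALIZING NONLINEAR FAILURES

Fix $\eta$, and take $\alpha,C$ from Theorem 5.1. Put $M=2C+1$ and $\beta=1/(2\ln M)$.

### 6.1 Approach

A small power of an admissible weight controls every monotone change at once.

**Lemma 7.** *Let $w$ be $C$-admissible, and let $v=w^{\beta\gamma}$ or $v=w^{-\beta\gamma}$. Every $\gamma$-monotone change with failure set $F$ satisfies*
$$\sum_{f\notin F}v(f)\,\mathcal E(\{f\})\le\frac9\gamma\sum_{f\in F}v(f)\,\mathcal E(\{f\}).$$

*Proof.* The reflection $R=2\Pi-I$ has norm $1$ on $\ell^2$, and norm at most $M$ on $\ell^2(w)$ and on $\ell^2(1/w)$. By interpolation, its norm on $\ell^2(v)$ is at most $M^{\beta\gamma}=\exp(\gamma/2)$. Also $R(x-y)=x+y$.

For $f\notin F$, condition (1) gives
$$|x_f-y_f|^2\le\frac{1-\gamma}{1+\gamma}|x_f+y_f|^2\le\exp(-2\gamma)\,|x_f+y_f|^2.$$
Hence
$$\|x+y\|_v^2\le\exp(\gamma)\|x-y\|_v^2\le\exp(-\gamma)\|x+y\|_v^2+2\exp(\gamma)\sum_{f\in F}v(f)\,\mathcal E(\{f\}).$$
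Rearrange, using $2\exp(\gamma)/(1-\exp(-\gamma))\le9/\gamma$ for $\gamma\le1$. Finally, $\mathcal E(\{f\})\le|x_f+y_f|^2$ for $f\notin F$. □

### 6.2 Theoretical Results

**Theorem 6.1.** *Fix a network and $K\ge1$, and fix the regular lines and regions of Theorem 5.1. For every $\gamma\in(0,1]$, every $\gamma$-monotone change with failure set $F$ satisfies the following.*

*(a) **Containment.** If all lines of $F$ are $K$-regular and $S=\bigcup_{e\in F}S_e$, then*
$$\mathcal E(E\setminus S)\le\frac{15}\gamma\Big(\frac{|F|}{K^\alpha}\Big)^{\beta\gamma}\mathcal E(F).$$

*(b) **Isolation.** If $e$ is $K$-regular and $F$ is any set disjoint from $S_e$, then*
$$\mathcal E(\{e\})\le\frac{15}\gamma K^{-\alpha\beta\gamma}\,\mathcal E(F).$$

*Proof.* If $F$ is empty, Lemma 7 with $w\equiv1$ shows that the change is zero. Assume otherwise, and note that $9C^{\beta\gamma}\le9\exp(1/2)<15$.

For (a), apply Lemma 7 with $w=\sum_{e\in F}w_e$ and $v=w^{-\beta\gamma}$. Then $v\le1$ on $F$, and $v\ge(C|F|K^{-\alpha})^{-\beta\gamma}$ off $S$.

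For (b), take $v=w_e^{\beta\gamma}$. Then $v(e)\ge1$, and $v\le(CK^{-\alpha})^{\beta\gamma}$ on $F$. □

Part (a) solves Problem 1 with $c=\alpha\beta$. For fixed $\gamma$, a relative leak of $\varepsilon$ needs only $\mathrm{poly}(1/\varepsilon)$ lines, however large the network is.

Part (b) tells a detector where to look. If a regular line $e$ carries more than a fraction $(15/\gamma)K^{-c\gamma}$ of the total change $\mathcal E(E)$, then some failed line lies in $S_e$. This inference needs no knowledge of the loads, the exact laws or the number of failures.

## 7 TIGHTNESS

We answer two questions with explicit networks, in which all nominal conductances equal $1$.

- **Q1. Decay rate:** can the exponent be of larger order than $\gamma$?
- **Q2. Exceptions:** can every line be localized?

### 7.1 Q1. Decay Rate

Given $\gamma\in(0,1]$, choose $s\ge1$ with $\gamma=2s/(1+s^2)$, so that $1/s\le\gamma$. Let $\Phi$ be the odd continuous function with slope $s$ on $[-1,1]$ and slope $1/s$ elsewhere. If every surviving line carries flow $\Phi(\text{drop})$, then every outage is a $\gamma$-monotone change.

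The diamond graph $G_0$ is a single line. The graph $G_{i+1}$ consists of two parallel branches, each made of two copies of $G_i$ in series.

**Theorem 7.1.** *Fix $\gamma\in(0,1]$ and $K\ge1$, and let $n$ be sufficiently large. Give every line of $G_n$ the law $\Phi$. For every line $e$ there are injections under which the outage of $e$ is a nonzero change with*
$$\mathcal E(E\setminus S)\ge\tfrac1{150}K^{-2\gamma}\,\mathcal E(\{e\})\qquad\text{for every set } S \text{ of at most } K \text{ lines.}$$

*Proof.* Line $e$ lies in nested copies of $G_0,\dots,G_n$. The copy of $G_{i+1}$ arises from that of $G_i$ by adding a copy $A_i$ of $G_i$ in series, and then a branch $B_i$ in parallel.

Give the interior nodes of the branches $B_i$ distinct positive multiples of $3$ as potentials. Give one end of $e$ a small potential $\epsilon>0$, and give all other nodes potential $0$. Use the injections that sustain this state. Drops in each $A_i$ have magnitude at most $\epsilon$. Every line of $B_i$ has an interior end, so its drop has magnitude at least $3-\epsilon$.

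The outage reroutes the flow $I_0=s\epsilon$. For small $\epsilon$, the change is that of the linear network with conductance $s$ on the $A_i$ and $1/s$ on the $B_i$. Indeed, this change keeps each drop in its linear piece, and steady states are unique up to a constant because $\Phi$ is strictly increasing.

In this linear network, $A_i$ has resistance $1/s$ and $B_i$ has resistance $2s$. The current $I_i$ through $A_i$ therefore obeys the ladder equations
$$I_{i-1}-2I_i+I_{i+1}=\frac{I_i}{2s^2}\quad(0<i<n),\qquad I_n=0.$$
Thus $I_i=I_0\sinh(a(n-i))/\sinh(an)$, where $2\cosh a-2=1/(2s^2)$. In particular $a\le1/(\sqrt2\,s)$, and $I_i\to I_0\exp(-ai)$ as $n\to\infty$.

The drop across $e$ changes by $I_0/s+2s(I_0-I_1)$, whose limit is at most $(1+\sqrt2)I_0$. So $\mathcal E(\{e\})\le7I_0^2$ for large $n$.

Choose $i$ with $2K\le4^i<8K$. By symmetry, each of the $4^i$ lines of $A_i$ has flow change of magnitude $2^{-i}I_i$. At least half of them lie outside $S$, so $\mathcal E(E\setminus S)\ge I_i^2/2$. Finally,
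$$\exp(-2ai)=(4^i)^{-a/\ln2}\ge(8K)^{-1.03\gamma}\ge K^{-2\gamma}/9 .$$
Since $2\cdot9\cdot7<150$, the claim follows for large $n$. □

The load in this example depends on $e$. This is how nonlinearity can make every line unfavourable.

### 7.2 Q2. Exceptions

**Theorem 7.2.** *For every $K\ge1$ there are arbitrarily large linear networks in which a fraction $\Omega(1/K)$ of the lines $e$ have the following property. The outage of $e$ satisfies $\mathcal E(E\setminus S)\ge\frac12\mathcal E(\{e\})$ for every set $S$ of at most $K$ lines.*

*Proof.* We use the parallel-paths example of [15]. Let $\ell=\lceil\sqrt{2K}\rceil$, and place $e$ in parallel with $\ell$ paths of length $\ell$. If $e$ carried flow $I$, then its outage has $\mathcal E(\{e\})=2I^2$. Each of the other $\ell^2$ lines contributes $2I^2/\ell^2$, and $S$ misses at least half of them. Joining copies of this graph in a row, at cut vertices, does not alter these changes. □

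## 8 CONCLUSION

We proved the premise of localized change detection for uniformly monotone flow networks with unchanged injections.

1. **Regions:** In every network, all but an $O(K^{\eta-1})$ fraction of the lines have a connected region of at most $K$ lines and an admissible weight that is polynomially small outside it (Theorem 5.1).
2. **Guarantees:** These regions contain the failures of their lines and isolate those lines from outside failures, up to a factor $(15/\gamma)K^{-c\gamma}$, for all $\gamma$-monotone laws and all loads (Theorem 6.1).
3. **Tightness:** The exponent is optimal up to a constant factor, and the exceptional fraction is optimal up to a factor $O(K^\eta)$ (Theorems 7.1 and 7.2).

The constant $c$ given by the proof is small, and its best value remains open. The regions are obtained by an existence argument. A proposed weight can be checked by one eigenvalue computation, but we do not give a fast algorithm for finding the connected regions.
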